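\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}_{\cN}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The approximation order of rough manifold-to-manifold maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a Sobolev map $f\in W_p^\beta(\cM,\cN)$ between compact manifolds can be approximated by $\cN$-valued maps of resolution $h$ if $\beta p\le\dim\cM$, so that $f$ may be discontinuous. If $\kappa<\beta p$ is the first dimension in which $f$ meets a topological obstruction, we show that the best $L_p$-error is comparable to $h^{\kappa/p}$. This holds for each individual map and for arbitrary $\cM$ and $\cN$. If there is no obstruction, every order below the linear order $\beta$ is attained for the usual target manifolds, but not for all of them. Finally, we prove that the same orders govern projected kernel approximation and penalized least-squares learning from randomly scattered data.
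\end{abstract}

\section{Introduction}
A guiding principle in the approximation of manifold-valued functions is that a good method should converge as fast as the linear method from which it is built. Fischer and Wendland \cite{FW} recently confirmed this for kernel interpolation of maps $f:\cM\to\cN$ between compact manifolds, and they also derived error bounds for penalized least-squares approximation. Their approximant is computed in the ambient space of $\cN$ and then projected. For the projection to be defined, the approximant has to stay in a tubular neighborhood of $\cN$. This is deduced from uniform convergence, for which $f\in H^\beta$ with $\beta>m/2$ is needed, where $m=\dim\cM$.

Many of the maps that motivate the subject are not that smooth. Polarization directions of waves in crystals, the test case of \cite{FW,HiL}, are discontinuous at conical points where two wave velocities coincide. Orientation fields of materials have point and line defects. Such maps belong to Sobolev spaces $W_p^\beta(\cM,\cN)$ with $\beta p\le m$, and it is natural to ask which approximation order is possible for them. The related literature can be divided into three groups:
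\begin{enumerate}
\item Error estimates for manifold-valued schemes \cite{FW,GL,GHSS,GSY,HiL}, which recover the linear order, but concern continuous maps;
\item Density theorems for $\beta p\le m$, which go back to Bethuel \cite{Be91}, Haj{\l}asz \cite{Ha} and Hang and Lin \cite{HaL} and were completed by Detaille \cite{De}, see also \cite{BPV}. They decide by topological conditions whether smooth maps approximate $f$ in the Sobolev norm, but give no order of convergence;
\item Results on approximation with bounded energy, where singularities are removed along connections as in \cite{BCL}. This succeeds for highly connected targets \cite{Ha}, but may fail for analytical reasons even for $\cN=S^2$ \cite{Be20,DVS}. A recent description for point singularities is given in \cite{CO}.
\end{enumerate}

As far as we know, the approximation order of general Sobolev maps in this range has not been determined. We measure it by
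\begin{equation}\label{defE}
E_p(f,h):=\inf\left\{\|f-g\|_{L_p(\cM)} : g:\cM\to\cN,\ \Lip(g)\le 1/h\right\}.
\end{equation}
Without the constraint $g(\cM)\subseteq\cN$, this quantity is $O(h^\beta)$. Let $\kappa(f)$ be the smallest integer $k<\beta p$ such that $f$ cannot be extended continuously from generic $k$-dimensional skeleta, and $\kappa(f)=\infty$ if there is none. Our main result, Theorem \ref{thm:main}, states that
\[
c\,h^{\kappa(f)/p}\le E_p(f,h)\le C\,h^{\kappa(f)/p}\qquad\text{if }\kappa(f)<\infty .
\]
Nothing is assumed about the topology of $\cM$ and $\cN$ or the singular set of $f$. Hence, the order of an obstructed map is an integer multiple of $1/p$, it is smaller than $\beta$, and it is fixed by topology alone. If $\kappa(f)=\infty$, we obtain every order below $\beta$, provided that null-homotopic spheres in $\cN$ have efficient fillings. This covers spheres, projective spaces, rotation groups, and Stiefel and Grassmann manifolds, and the filling condition cannot be omitted.

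For a single defect, the exponent is easy to guess: the map has to be changed in an $h$-neighborhood of a cut of codimension $\kappa$. The difficulty is that the singularities of a Sobolev map can be dense and that, for a general target, they cannot be removed one by one at an acceptable cost. We connect $f$ to a Lipschitz map by a homotopy which runs through all scales and is singular only on nested sets of codimension $\kappa$. The approximant is the restriction of this homotopy to a graph which avoids the singularities.

Several ingredients are borrowed. Generic skeleta come from \cite{Wh,Be91,HaL}, the retraction onto a skeleton from \cite{FF}, and the passage to a neighborhood of $\cM$ is used in \cite{De}. Separating good and bad regions of a mollification across scales is familiar from trace theory \cite{VS}. Lemma \ref{lem:pack} is in the spirit of the efficient self-maps of \cite{BGM}, where homothetically mapped regions are enlarged at the expense of the skeleton.

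The next section collects what we need on Sobolev maps and defines $\kappa(f)$. Section \ref{sec:lip} contains the lower bounds and the construction behind the upper bounds. In Section \ref{sec:main}, we state the main theorem and transfer it to two kernel-based methods. Section \ref{sec:ex} is devoted to examples.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sobolev maps on cubical grids}
Throughout, $\cM\subseteq\R^d$ and $\cN\subseteq\R^\ell$ are smooth, compact, connected submanifolds without boundary, and $m=\dim\cM\ge1$. Lipschitz constants on $\cM$ refer to the intrinsic distance $d_\cM$. We fix a closed tubular neighborhood $U=\{u:\dist(u,\cN)\le\hat\delta\}$ near which the closest point projection $\cP$ is smooth. Then $\cP$ is Lipschitz on $U$ and
\begin{equation}\label{proj}
|\cP(u)-y|\le 2|u-y|,\qquad u\in U,\ y\in\cN .
\end{equation}
Two continuous maps into $\cN$ at uniform distance at most $\hat\delta$ are homotopic, since the linear homotopy can be projected.

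We also fix $1\le p<\infty$ and $\beta>0$ with
\[
q:=\beta p\le m,\qquad \bar p:=p+q .
\]
The set $W_p^\beta(\cM,\cN)$ consists of all $f\in W_p^\beta(\cM,\R^\ell)$ with values in $\cN$. We always work with a Borel representative that is $\cN$-valued everywhere.

Let $\Omega$ be an open uniform tubular neighborhood of $\cM$ such that the closest point projection $\pi$ onto $\cM$ is smooth near $\overline\Omega$. For a function $u$ on $\cM$, we set $\bar u:=\zeta\cdot(u\circ\pi)$, where $\zeta$ is a fixed smooth cutoff function with $\zeta=1$ on $\Omega$. Locally, $u\circ\pi$ is independent of the normal coordinates. Thus, $u\mapsto\bar u$ is bounded from each Sobolev space on $\cM$ to the corresponding space on $\R^d$.

We use two elementary gluing facts without further comment. A map on a convex set which is $\Lambda$-Lipschitz on each member of a finite closed cover is $\Lambda$-Lipschitz. A map from a fixed finite polyhedron to $\cN$ which is $\Lambda$-Lipschitz on each cell, with $\Lambda\ge1$, is $C\Lambda$-Lipschitz.

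\subsection{Traces on skeleta}
All cubes are closed and parallel to the axes. The triadic points of a cube are the vertices obtained by repeatedly trisecting its sides. The following lemma is a form of Kolmogorov's continuity criterion. It does not require $q\le m$.

\begin{lemma}\label{lem:trace}
Let $w\in W_p^\beta(\R^d)\cap L_\infty(\R^d)$ and $B:=\|w\|_{L_\infty}^q\|w\|_{W_p^\beta}^p$. Then
\begin{equation}\label{nik}
\int_{\R^d}|w(a+y)-w(a)|^{\bar p}\,da\le CB|y|^q,\qquad y\in\R^d .
\end{equation}
Let $\tau$ be a cube of side $r$ and dimension $e<q$. For almost all $a$, the function $w$ is uniformly continuous on the triadic points of $a+\tau$. Its continuous extension to $a+\tau$, called the trace, satisfies
\begin{equation}\label{osc}
\int_{\R^d}\osc(w,a+\tau)^{\bar p}\,da\le CBr^q .
\end{equation}
\end{lemma}
\begin{proof}
The differences of an integer order $l>\beta$ satisfy $\|\Delta_y^lw\|_{L_p}\le C|y|^\beta\|w\|_{W_p^\beta}$, and hence $\|\Delta_y^lw\|_{L_{\bar p}}^{\bar p}\le CB|y|^q$. As $q/\bar p<1$, Marchaud's inequality $\omega_1(w,t)\le Ct\int_t^\infty\omega_l(w,s)s^{-2}ds$ for the moduli of smoothness in $L_{\bar p}$, see \cite[Chapter 5]{BS}, gives \eqref{nik}.

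Let $M_i(a)$ be the largest difference of $w$ at neighboring triadic points of $a+\tau$ with spacing $3^{-i}r$. By \eqref{nik}, $\|M_i\|_{L_{\bar p}}^{\bar p}\le CB3^{i(e-q)}r^q$, so that $\|\sum_iM_i\|_{L_{\bar p}}^{\bar p}\le CBr^q$. The values of $w$ at two triadic points with distance at most $3^{-i}r$ differ by at most $C\sum_{i'\ge i}M_{i'}(a)$. This proves the remaining statements.
\end{proof}

\subsection{Obstructions and fillings}
The cubes of the lattice $a+r\Z^d$ and their faces are called cells. Let $K(a,r)$ be the union of the $d$-dimensional cells contained in $\Omega$, and let $K^k(a,r)$ be its $k$-skeleton. Suppose that $f\in W_p^\beta(\cM,\cN)$ and $k<q$. By Lemma \ref{lem:trace}, for almost all $a$ the map $\bar f$ has continuous $\cN$-valued traces on all skeleta $K^k(a,3^{-i}r)$, $i\in\N_0$. These traces are compatible with each other, and we denote them by $\bar f$ again. The next definition is a cubical version of the extension conditions in \cite{HaL,BPV}.

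\begin{definition}
Let $0\le k<q$ be an integer. A map $f\in W_p^\beta(\cM,\cN)$ is $k$-extendable if, for every $r>0$ and almost all $a$, there is a continuous $g:\cM\to\cN$ such that $\bar f$ and $g\circ\pi$ are homotopic as maps $K^k(a,r)\to\cN$. We let $\kappa(f)$ be the smallest $k<q$ for which $f$ is not $k$-extendable, and $\kappa(f):=\infty$ if there is no such $k$.
\end{definition}

As $\cN$ is connected, we have $\kappa(f)\ge1$. A $k$-extendable map is also $k'$-extendable for $k'<k$. The following property of the target will only be needed for maps with $\kappa(f)=\infty$.

\begin{definition}
The manifold $\cN$ has almost linear fillings in dimension $n\ge0$ if, for each $b>1$, there is a $C>0$ such that every null-homotopic $L$-Lipschitz map $\partial[0,1]^{n+1}\to\cN$, $L\ge1$, has a $CL^b$-Lipschitz extension $[0,1]^{n+1}\to\cN$.
\end{definition}

This always holds for $n=0$. For $n\ge1$ we can lift to the universal cover. If the cover is Euclidean, coning gives linear fillings. If it is compact, we can use a result of Berdnikov, Guth and Manin \cite[Theorem B]{BGM}, in which formality is meant in the sense of rational homotopy theory.

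\begin{proposition}
Let $Y$ be a formal, simply connected, compact Riemannian manifold and let $Z$ be a finite simplicial complex. Then every null-homotopic $L$-Lipschitz map $Z\to Y$ has a null-homotopy with Lipschitz constant $O(L(\log L)^{\dim Y-2})$.
\end{proposition}

Compact symmetric spaces, compact Lie groups and Stiefel manifolds are formal, see \cite{FOT}. Hence, spheres, tori, projective spaces, Grassmann manifolds, connected Stiefel manifolds, rotation groups and the quotients of $\mathrm{SO}(3)$ by finite subgroups have almost linear fillings in all dimensions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximation by Lipschitz maps}\label{sec:lip}
We first show that an obstruction in dimension $k$ limits the order to $k/p$. The other three subsections are needed for the converse.

\subsection{Lower bounds}
\begin{proposition}\label{prop:lower}
Let $k<q$ and suppose that $f\in W_p^\beta(\cM,\cN)$ is not $k$-extendable. Let $\sigma>m/2$. Then there are $c,h_0>0$ such that the following statements hold for $0<h\le h_0$.
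\begin{enumerate}
\item If $g:\cM\to\cN$ is continuous and $|g(x)-g(y)|\le\hat\delta/3$ whenever $d_\cM(x,y)\le h$, then $\|f-g\|_{L_p}^p\ge ch^k$.
\item If $v\in H^\sigma(\cM,\R^\ell)$ and $v(\cM)\subseteq U$, then $\|f-\cP\circ v\|_{L_p}^p+h^{2\sigma}\|v\|_{H^\sigma}^2\ge ch^k$.
\end{enumerate}
\end{proposition}
\begin{proof}
There are an $r>0$ and a set $\mathcal A\subseteq[0,r]^d$ of positive outer measure such that, for $a\in\mathcal A$, the trace on $K^k(a,r)$ is not homotopic to any map $g\circ\pi$. Let $g:\cM\to\cN$ be continuous, and divide the $k$-cells of $K^k(a,r)$ into cubes of side $t=3^{-i}r$. For $a\in\mathcal A$, we have $|\bar f-\bar g|>\hat\delta$ somewhere on the skeleton. Thus, for one of the small cubes $\tau$, with lowest vertex $z$, one of the numbers
\[
\osc(\bar f,\tau),\qquad|\bar f(z)-\bar g(z)|,\qquad\osc(\bar g,\tau)
\]
exceeds $\hat\delta/3$. Modulo $r\Z^d$, there are at most $Ct^{-k}$ small cubes. Chebyshev's inequality and \eqref{osc} therefore bound the outer measure of $\mathcal A$ by
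\[
Ct^{-k}\left(t^q+\|f-g\|_{L_p}^p+\mu_t(g)\right).
\]
Here, $\mu_t(g)$ is the largest measure of a set $\{a: a+\tau\subseteq\Omega,\ \osc(\bar g,a+\tau)>\hat\delta/3\}$, where $\tau$ is a $k$-cube of side $t$. As $q>k$, we obtain $\|f-g\|_{L_p}^p+\mu_t(g)\ge ct^k$ for all small $t$ of the above form.

In the first case, $\mu_t(g)=0$ for some $t$ comparable to $h$. In the second case, we take $g=\cP\circ v$. Lemma \ref{lem:trace} applies to $\bar v\in H^\sigma(\R^d)$, since $k<2\sigma$, and gives $\mu_t(g)\le Ct^{2\sigma}\|v\|_{H^\sigma}^2$.
\end{proof}

\subsection{Lipschitz maps on skeleta}\label{sec:skel}
For the rest of Section \ref{sec:lip}, let $k\ge1$ be an integer with $k-1<q$, and let $f\in W_p^\beta(\cM,\cN)$ be $(k-1)$-extendable. We treat two cases simultaneously.
\begin{itemize}
\item[(A)] $k<q$. Here, we set $n:=k$ and $\gamma:=k$.
\item[(B)] $k\ge q$, and $\cN$ has almost linear fillings in dimension $k-1$. Here, we set $n:=k-1$ and let $\gamma\in(0,q)$ be arbitrary.
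\end{itemize}
In both cases, $\gamma\le k\le m$, and we can fix an $s$ with $\max\{n,\gamma\}<s<q$. Our aim is the bound $E_p(f,h)^p\le Ch^\gamma$.

Choose $r_0\le1$ so small that $K:=K(a,r_0)$ contains a fixed neighborhood of $\cM$ for all $a\in[0,r_0]^d$. Let $A\ge3$ be a power of $3$, to be chosen in Lemma \ref{lem:skel}, and set $r_j:=A^{-j}r_0$. The cells of $a+r_j\Z^d$ are said to have level $j$, and $K_j^e$ is the union of those in $K$ with dimension at most $e$. The children of a cell of level $j$ are the cells of level $j+1$, of any dimension, which it contains. Unless stated otherwise, constants may depend on all the parameters above and on an upper bound for $\|f\|_{W_p^\beta}$, but not on $j$, $a$ or $h$.

A cell of dimension at most $k$ is called light if the values of $\bar f$ on its faces of dimension at most $n$ form a set of diameter at most $\hat\delta/3$. Otherwise, it is called heavy. A cell counts as one of its own faces. Faces of light cells are light, and so are the children of light cells of dimension at most $n$.

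We want to replace the traces by homotopic Lipschitz maps. Smoothing would give Lipschitz constants that are too large, because $\bar f$ may concentrate on a tiny part of a cell. We therefore redistribute the available room.

\begin{lemma}\label{lem:pack}
Let $T=[-1,1]^e$, $e\ge1$. Divide $[-1/2,1/2]^e$ into $A^e$ congruent cubes $\tau$, and let $\Sigma$ be $T$ without their interiors. Given numbers $L_\tau>0$, there are disjoint cubes $S_\tau\subseteq T$ of side at least $\frac18L_\tau/(\sum_{\tau'}L_{\tau'}^e)^{1/e}$ and a map $\varphi:T\to T$ with the following properties. It is the identity on $\partial T$, maps each $S_\tau$ homothetically onto $\tau$, maps the rest of $T$ into $\Sigma$, and satisfies $\Lip(\varphi)\le C(e,A)$.
\end{lemma}
\begin{proof}
Round $\max\{1/A,L_\tau/(\sum_{\tau'} L_{\tau'}^e)^{1/e}\}$ up to a power $l_\tau$ of $2$. Only finitely many families $(l_\tau)$ occur, so it suffices to find some Lipschitz map for each of them. We have $\sum(l_\tau/4)^e\le1$. Hence, dyadic cubes of sides $l_\tau/4$, placed in order of decreasing size, fit into $[-1/2,1/2]^e$ with disjoint interiors. For $e=1$, we place them in the order of the $\tau$ instead. Let $S_\tau$ be the concentric cubes of half the size.

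There is a diffeomorphism of $T$, equal to the identity near $\partial T$, which maps each $S_\tau$ homothetically onto the concentric half of $\tau$. This is clear for $e=1$. For $e\ge2$, we shrink the cubes, move them to their destinations without collisions, expand them, and extend this isotopy to $T$. Finally, we compose with the map that fixes $\Sigma$, dilates the concentric half of each $\tau$ onto $\tau$, and projects the rest of $\tau$ radially onto $\partial\tau$.
\end{proof}

\begin{lemma}\label{lem:skel}
If $A$ is large enough, then for almost all $a$ there are continuous maps $u_j:K_j^k\to\cN$ and homotopies $\Gamma_j:K_j^n\times[0,1]\to\cN$ from $u_j$ to $u_{j+1}$, $j\ge0$, with the following properties. Here, $L(T):=\max\{1,r_j\Lip(u_j|_T)\}$ for a cell $T$ of level $j$.
\begin{enumerate}
\item[(a)] On $K_j^n$, the map $u_j$ is homotopic to $\bar f$.
\item[(b)] On light cells, $u_j$ is the projection of the multilinear interpolant of $\bar f$ at the vertices, and $\Gamma_j(\cdot,t)=\cP((1-t)u_j+tu_{j+1})$.
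\item[(c)] If $T$ is rescaled to unit size, the Lipschitz constant of $\Gamma_j$ on $T\times[0,1]$ is at most $C\max L(\tau)$, where $\tau$ runs through the children of $T$.
\item[(d)] There are numbers $\nu(\tau)\ge0$, for $\dim\tau\le n$, such that $L(T)^\gamma\le C(1+\sum\nu(\tau))$, where $\tau$ runs through the faces of $T$ of dimension at most $n$. The mean over $a\in[0,r_0]^d$ of the sum of all $\nu(\tau)$ of level $j$ is at most $Cr_j^{q-d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
On light cells, we take (b) as the definition. By \eqref{proj}, all arguments of $\cP$ lie within $\hat\delta$ of a vertex value. On such cells, $L(T)\le C$ and (c) holds.

Next, let $T$ be a heavy cell of level $j$ and dimension $1\le e\le n$. As the trace is uniformly continuous, $T$ contains only finitely many heavy cells. By induction on their number, we may assume that $u_{j+1}$ is defined on $T$ and that $\Gamma_j$ is defined on $\partial T\times[0,1]$. We identify $T$ with $[-1,1]^e$ and set
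\[
\widetilde\Gamma(x,t):=\begin{cases}
u_{j+1}\bigl(2x/(1+t)\bigr),&2|x|_\infty\le1+t,\\
\Gamma_j\bigl(x/|x|_\infty,\,2+t-2|x|_\infty\bigr),&2|x|_\infty\ge1+t.
\end{cases}
\]
This map equals $u_{j+1}$ for $t=1$ and $\Gamma_j$ on $\partial T\times[0,1]$. For $t=0$, it is a copy of $u_{j+1}|_T$ on $[-1/2,1/2]^e$. We apply Lemma \ref{lem:pack} to the numbers $L(\tau)$ of the $e$-dimensional children and define
\[
u_j(x):=\widetilde\Gamma(\varphi(x),0),\qquad\Gamma_j(x,t):=\widetilde\Gamma\bigl((1-t)\varphi(x)+tx,t\bigr).
\]
This agrees with the maps on $\partial T$, and (c) follows by induction on $e$.

On $S_\tau$, the map $u_j$ is a rescaled copy of $u_{j+1}|_\tau$. On the rest of $T$, it factors through $\widetilde\Gamma(\cdot,0)|_\Sigma$, which by (c) for $\partial T$ involves only children of dimension less than $e$. Hence,
\[
L(T)\le C_0\Bigl(\sum_{\dim\tau=e}L(\tau)^e\Bigr)^{1/e}+C\max_{\dim\tau<e}L(\tau),
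\]
where $\tau$ runs through the children of $T$. The decisive point is that $C_0$ does not depend on $A$. We choose $A$ such that
\begin{equation}\label{choiceA}
(2C_0)^sA^{s-q}\le1/2 .
\end{equation}
Set $\nu(T):=0$ if $T$ is light, and otherwise
\begin{equation}\label{nu}
\nu(T):=C_1+(2C_0)^sA^{s-e}\sum_{\dim\tau=e}\nu(\tau)+C_1\sum_{\dim\tau<e}\nu(\tau).
\end{equation}
If $C_1$ is large, H\"older's inequality and induction give $L(T)^s\le\nu(T)$ for heavy $T$.

The number $\nu(T)$ depends only on the trace of $\bar f$ on $T$, and it makes sense for almost all translates of $T$ in $\R^d$. We claim that
\begin{equation}\label{numean}
\int_{\R^d}\nu(a+T)\,da\le c_er_j^q
\end{equation}
for every $e$-cube $T$ of side $r_j$, where $c_0=0$. By monotone convergence, it suffices to prove this, uniformly in $I$, after setting $\nu=0$ on all levels beyond some level $I$. We use induction on $e$ and downward induction on $j$. By \eqref{osc}, the set of $a$ for which $a+T$ is heavy has measure at most $Cr_j^q$. There are $A^e$ children of dimension $e$, and $r_{j+1}^q=A^{-q}r_j^q$. Thus, \eqref{nu} bounds the integral by
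\[
\Bigl(C+(2C_0)^sA^{s-q}c_e+C\max_{e'<e}c_{e'}\Bigr)r_j^q .
\]
By \eqref{choiceA}, this is at most $c_er_j^q$ if $c_e$ is large enough. Now, \eqref{numean} yields (d) for all cells of dimension at most $n$.

For (a), note that the homotopies $\Gamma_j,\dots,\Gamma_{i-1}$ connect $u_j$ to $u_i$ on $K_j^n$. For large $i$, all cells of level $i$ in $K_j^n$ are light, and then $|u_i-\bar f|\le\hat\delta$ there.

It remains to define $u_j$ on a heavy $k$-cell $T$ in case (B). By (a) and $(k-1)$-extendability, $u_j|_{\partial T}$ is homotopic to a map $g\circ\pi$, and hence null-homotopic. The filling property with $b=s/\gamma$ gives an extension with $L(T)^\gamma\le C\max L(\tau)^s$, where $\tau$ runs through the proper faces of $T$. This completes the proof of (d).
\end{proof}

\subsection{A homotopy through all scales}
For $x\in\R^d$, write $x_i=c_i+y_i$, where $c_i$ is the midpoint of a coordinate interval of level $j$ containing $x_i$. Let $\rho_j(x)$ be the $k$-th smallest of the numbers $|y_1|,\dots,|y_d|$. The set $D_j:=\{\rho_j=0\}$ is the dual skeleton of codimension $k$, and $\rho_j=\dist_\infty(\cdot,D_j)$. As $A$ is odd, midpoints of level $j$ are midpoints of level $j+1$. Therefore,
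\begin{equation}\label{nested}
D_j\subseteq D_{j+1},\qquad\rho_{j+1}\le\rho_j\le r_j/2 .
\end{equation}

Let $F_j$ be the mollification of $\bar f$ at scale $r_j$. We use a smooth kernel which is supported in the unit ball, has integral one, and has vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Then
\begin{equation}\label{moll}
\|\bar f-F_j\|_{L_p(\R^d)}\le Cr_j^\beta .
\end{equation}
We set $F(x,j+t):=(1-t)F_j(x)+tF_{j+1}(x)$ for $0\le t\le1$. From now on, $Q$ denotes a $d$-dimensional cell in $K$, and $|\nabla H|$ and $|\partial_tH|$ denote local Lipschitz constants of a map $H(x,t)$ with respect to $x$ and $t$.

\begin{lemma}\label{lem:homotopy}
There are a shift $a$, an $\varepsilon>0$, a family of marked cubes containing all cubes of level $0$, and numbers $\Lambda_Q\ge1$ with
\begin{equation}\label{budget}
\sum_{j\ge0}r_j^{d-\gamma-\varepsilon\gamma}\sum_{Q\text{ marked, level }j}\Lambda_Q^\gamma\le C .
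\end{equation}
Moreover, there is an $\cN$-valued map $H$, defined on the union of the sets below, with the following properties.
\begin{enumerate}
\item[(i)] $H$ is $C$-Lipschitz on $K\times\{0\}$.
\item[(ii)] If $Q$ is unmarked of level $j$, then $H=\cP\circ F$ and $|\partial_tH|+r_j|\nabla H|\le Cr_j^\varepsilon$ on $Q\times[j,j+1]$.
\item[(iii)] If $Q$ is marked of level $j$, then $H$ is locally Lipschitz on $(Q\setminus D_{j+1})\times[j,j+1]$, and there $|\partial_tH|+\rho_{j+1}|\nabla H|\le C\Lambda_Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: The shift.} Choose $\varepsilon>0$ with $\varepsilon(\gamma+\bar p)<q-\gamma$. For $Q$ of level $j$ with lowest vertex $z_Q$, let
\[
o(Q):=\sup_{Q\cap K_{j+1}^n}|\bar f-\bar f(z_Q)|+r_j^{-d}\int_{3Q}|\bar f(x)-\bar f(z_Q)|\,dx ,
\]
where $3Q$ is the concentric cube of triple size. We call $Q$ good if $j\ge1$ and $o(Q)\le\delta_1r_j^\varepsilon$, and bad otherwise. The small constant $\delta_1$ is specified in Step 4.

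Let $b_j$ be the number of bad cubes of level $j$ plus the sum of all $\nu(\tau)$ of level $j$. By Lemma \ref{lem:trace}, the mean over $a$ of $\sum_Qo(Q)^{\bar p}$ on level $j$ is at most $Cr_j^{q-d}$. With Chebyshev's inequality and Lemma \ref{lem:skel}(d), the mean of $b_j$ is at most $Cr_j^{q-d-\varepsilon\bar p}$. By the choice of $\varepsilon$, we can fix an $a$, outside all exceptional null sets, with
\begin{equation}\label{bj}
\sum_{j\ge0}r_j^{d-\gamma-\varepsilon\gamma}b_j\le C .
\end{equation}

\emph{Step 2: The initial map.} By Lemma \ref{lem:skel}(a), extendability and the homotopy extension property, $u:=u_0|_{K_0^{k-1}}$ has a continuous extension $K\to\cN$. We claim that it has a $C$-Lipschitz extension $G:K\to\cN$.

By \eqref{bj}, we have $\Lip(u)\le C$, and up to translation only finitely many complexes $K$ occur. By the Arzel\`a--Ascoli theorem, there is a finite list of Lipschitz maps $G':K\to\cN$ such that every continuously extendable $C$-Lipschitz map $K_0^{k-1}\to\cN$ is within $\hat\delta$ of one of them. For such a $G'$, extend $u-G'$ from $K_0^{k-1}$ to a $C$-Lipschitz map $G'':K\to\R^\ell$ with $|G''|\le\hat\delta$. Then $G:=\cP\circ(G'+G'')$ is as claimed.

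\emph{Step 3: A singular homotopy.} For $x\notin D_j$, define $R_jx$ by
\[
(R_jx)_i:=c_i+\frac{r_j}{2}\,\frac{y_i}{\max\{|y_i|,\rho_j(x)\}} .
\]
This map preserves all cells of level $j$ and satisfies $|\nabla R_j|\le Cr_j/\rho_j$. At least $d-k+1$ indices have $|y_i|\ge\rho_j(x)$, so $R_j$ takes values in the $(k-1)$-skeleton of level $j$.

Let $\Pi_j:\R^d\to\R^d$ act on each coordinate as follows. In each interval of level $j$, it stretches the middle subinterval of level $j+1$ onto the whole interval and collapses the two remaining parts to the adjacent endpoints. For $x\in Q\setminus D_{j+1}$, with $Q$ of level $j$, we set
\[
z:=R_{j+1}x\in Q\cap K_{j+1}^{k-1},\qquad w:=\Pi_jz\in Q\cap K_j^{k-1}.
\]

We need two observations. First, $R_jx$ and $w$ lie in a common $(k-1)$-face of $Q$. To see this, let $|y_i|\ge\rho_j(x)$. If $x_i$ is outside the open middle subinterval, then so is $z_i$, and on the same side. If $x_i$ is inside, then $y_i$ is also its offset on level $j+1$. In this case, $|y_i|\ge\rho_{j+1}(x)$ by \eqref{nested}, so $z_i$ is the endpoint of the middle subinterval on the side of $x_i$. Both cases give $w_i=(R_jx)_i$.

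Second, consider the path from $w$ to $z$ which changes one coordinate after the other, each linearly in time $1/d$. For at least $d-k+1$ indices, both $z_i$ and $w_i$ are lattice values of level $j+1$. At any time, at most one of these coordinates is moving. Thus, the path stays in $Q\cap K_{j+1}^k$.

We define $H^*(x,\cdot)$ on $[j,j+1]$ by running through three paths, each in one third of the time:
\begin{itemize}
\item the image under $u_j$ of the segment from $R_jx$ to $w$,
\item the path $\Gamma_j(w,\cdot)$ from $u_j(w)$ to $u_{j+1}(w)$,
\item the image under $u_{j+1}$ of the above path from $w$ to $z$.
\end{itemize}
For $j=0$, the first path is replaced by the image under $G$ of the segment from $x$ to $w$, and we put $H^*(\cdot,0):=G$ on all of $K$. At an integer time $j\ge1$, the definitions from both sides give $u_j(R_jx)$.

Let $\Lambda_Q$ be the largest of the numbers $L(\tau)$ for cells $\tau\subseteq Q$ of level $j$ or $j+1$ and dimension at most $k$. The arguments of $u_j$, $\Gamma_j$ and $u_{j+1}$ above move with speed at most $Cr_j$ in $t$ and have local Lipschitz constant at most $Cr_j/\rho_{j+1}$ in $x$. With Lemma \ref{lem:skel}(c), we obtain
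\begin{equation}\label{Hstar}
|\partial_tH^*|+\rho_{j+1}|\nabla H^*|\le C\Lambda_Q\qquad\text{on }(Q\setminus D_{j+1})\times[j,j+1].
\end{equation}

\emph{Step 4: Removing the singularities in good regions.} On $K\times[0,\infty)$, define
\[
\eta(x,t):=\min\Bigl\{1,\ \inf_{i\ge0}\ \inf_{Q\text{ bad, level }i}\max\bigl\{\dist_\infty(x,Q)/r_i,\ \dist(t,[i,i+1])\bigr\}\Bigr\}.
\]
For $t\in[j,j+1]$, only the levels $j-1$, $j$ and $j+1$ matter, so that $|\partial_t\eta|+r_j|\nabla\eta|\le C$. A cube $Q$ of level $j$ is marked if $\eta$ is not identically one on $Q\times[j,j+1]$. If $Q$ is bad, $\eta$ vanishes on this set. Each bad cube causes at most $C$ cubes of its own and the two adjacent levels to be marked. Hence, \eqref{budget} follows from \eqref{bj} and Lemma \ref{lem:skel}(d). We set
\[
H:=\cP\bigl(\eta F+(1-\eta)H^*\bigr),
\]
which is to be read as $\cP\circ F$ wherever $\eta=1$.

For any $Q$ of level $j$, the definition of $o(Q)$ gives
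\begin{equation}\label{Fgood}
|F-\bar f(z_Q)|+|\partial_tF|+r_j|\nabla F|\le Co(Q)\le C\qquad\text{on }Q\times[j,j+1].
\end{equation}
If $\eta>0$ somewhere on this set, then $Q$ is good. For small $\delta_1$, all cells in $Q$ of level $j$ or $j+1$ and dimension at most $k$ are then light. Lemma \ref{lem:skel}(b) and \eqref{proj} show that $|H^*-\bar f(z_Q)|\le Co(Q)$. These constants do not depend on $\delta_1$, so $\delta_1$ can be chosen such that the argument of $\cP$ always lies in $U$.

Now, (i) holds because $H(\cdot,0)=G$. Property (ii) follows from \eqref{Fgood}, as unmarked cubes are good. Property (iii) follows from \eqref{Hstar}, \eqref{Fgood} and the bound on $\eta$.
\end{proof}

\subsection{Upper bounds}
We would like to evaluate $H$ at the time $J$ with $r_J\approx h$. Near the singular sets, we have to return to earlier times. This is done in nested layers, one for each level, whose relative widths are summable.

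\begin{proposition}\label{prop:upper}
In both cases (A) and (B) of Subsection \ref{sec:skel}, we have $E_p(f,h)^p\le Ch^\gamma$ for all $h>0$. The constant depends on $f$ only through an upper bound for $\|f\|_{W_p^\beta}$.
\end{proposition}
\begin{proof}
\emph{Step 1: The height function.} We may assume that $r_{J+1}<h\le r_J$ with $J\ge1$. For a marked cube $Q$ of level $j<J$, set
\[
Y_Q:=Q\cap D_{j+1},\qquad W_Q:=\min\{r_j,\ hr_j^{-\varepsilon}\Lambda_Q\}\ge h .
\]
Note that $\dist_\infty(x,Y_Q)=\rho_{j+1}(x)$ for $x\in Q$. Let $t_j:=1+\sum_{i<j}r_i^\varepsilon$, so that $t_j\le C$ for all $j$. For $j<J$ and $x\in K$, define
\[
\Delta_j(x):=\min_{Q\text{ marked, level }\le j}\frac{\dist_\infty(x,Y_Q)}{W_Q},\qquad
\theta_j(x):=\min\bigl\{1,\ r_j^{-\varepsilon}(\Delta_j(x)-t_j)_+\bigr\},
\]
and $\theta:=\sum_{j<J}\theta_j$. If $\theta_{j+1}(x)>0$, then $\Delta_j(x)\ge\Delta_{j+1}(x)>t_{j+1}$, and thus $\theta_j(x)=1$. Consequently, $j<\theta(x)\le j+1$ implies that $\theta(x)=j+\theta_j(x)$ and $\Delta_j(x)>1$. If, in addition, $x$ lies in a marked cube $Q$ of level $j$, then
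\begin{equation}\label{away}
\rho_{j+1}(x)\ge\Delta_j(x)W_Q>W_Q\qquad\text{and}\qquad W_Q=hr_j^{-\varepsilon}\Lambda_Q .
\end{equation}
The last identity holds because $W_Q<\rho_{j+1}(x)<r_j$.

\emph{Step 2: The Lipschitz constant.} By \eqref{away}, the graph of $\theta$ is covered by finitely many compact sets on which $H$ is defined and Lipschitz. These are $K\times\{0\}$, the sets $Q\times[j,j+1]$ for unmarked $Q$, and the sets $\{x\in Q:\rho_{j+1}(x)\ge W_Q\}\times[j,j+1]$ for marked $Q$. Hence,
\[
\tilde g(x):=H(x,\theta(x))
\]
defines a map $K\to\cN$ which is locally Lipschitz in the interior of $K$. Almost everywhere, we have $|\nabla\tilde g|\le|\nabla H|+|\partial_tH||\nabla\theta|$. The first term is at most $C/h$ by Lemma \ref{lem:homotopy}, \eqref{away} and $r_j\ge h$. The second term vanishes almost everywhere on the set where $\theta$ is an integer.

So let $j<\theta(x)<j+1$, and let $Q\ni x$ have level $j$. For almost all such $x$, there is a cube $Q'$ which attains the minimum in $\Delta_j(x)$ and satisfies
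\[
|\nabla\theta(x)|\le Cr_j^{-\varepsilon}/W_{Q'} .
\]
If $Q$ is unmarked, we use $|\partial_tH|\le Cr_j^\varepsilon$ and $W_{Q'}\ge h$. If $Q$ is marked, we use that $Y_{Q'}\subseteq D_{j+1}$ by \eqref{nested}. Together with \eqref{away}, this gives
\[
\Delta_j(x)W_{Q'}=\dist_\infty(x,Y_{Q'})\ge\rho_{j+1}(x)\ge\Delta_j(x)W_Q .
\]
Thus, $W_{Q'}\ge hr_j^{-\varepsilon}\Lambda_Q$, while $|\partial_tH|\le C\Lambda_Q$. In both cases, $|\partial_tH||\nabla\theta|\le C/h$, and we conclude that $|\nabla\tilde g|\le C/h$.

\emph{Step 3: The error.} If $\theta(x)<J$, then $\Delta_{J-1}(x)<t_J\le C$, so $x$ lies within $CW_Q$ of some $Y_Q$. If $Q$ has level $j$, then $Y_Q$ consists of at most $C$ cubes of dimension $d-k$ and side $r_j$. As $W_Q\le r_j$ and $\gamma\le k$, this neighborhood has volume at most
\[
Cr_j^d(W_Q/r_j)^k\le Cr_j^d(W_Q/r_j)^\gamma\le Ch^\gamma r_j^{d-\gamma-\varepsilon\gamma}\Lambda_Q^\gamma .
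\]
By \eqref{budget}, the set $\{\theta<J\}$ has volume at most $Ch^\gamma$. Again by \eqref{budget}, the same holds for the union of the marked cubes of level $J-1$. On the rest of $K$, we have $\tilde g=\cP\circ F_J$. Since $\cN$ is bounded, \eqref{proj} and \eqref{moll} yield
\begin{equation}\label{errK}
\|\bar f-\tilde g\|_{L_p(K)}^p\le Ch^\gamma+Ch^q\le Ch^\gamma .
\end{equation}

\emph{Step 4: Back to $\cM$.} For $y$ in a small fixed ball around $0\in\R^d$, the map $\Phi_y(x):=\pi(x+y)$ is a diffeomorphism of $\cM$ which is $C^1$-close to the identity. The map $g_y:=\tilde g(\Phi_y^{-1}(\cdot)+y)$ from $\cM$ to $\cN$ satisfies $\Lip(g_y)\le C/h$ and
\[
\|f-g_y\|_{L_p(\cM)}^p\le C\int_\cM|\bar f(x+y)-\tilde g(x+y)|^p\,dx .
\]
By \eqref{errK}, the mean of the right-hand side over $y$ is at most $Ch^\gamma$. Hence, $E_p(f,h/C)^p\le Ch^\gamma$, which proves the statement.
\end{proof}

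%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Learning of rough manifold-to-manifold maps}\label{sec:main}
\subsection{The order of best approximation}
The two bounds of the last section match and give our main result.

\begin{theorem}\label{thm:main}
Let $1\le p<\infty$, $0<\beta p\le m$ and $f\in W_p^\beta(\cM,\cN)$.
\begin{enumerate}
\item If $\kappa=\kappa(f)$ is finite, then there are $c,C,h_0>0$ such that
\[
ch^{\kappa/p}\le E_p(f,h)\le Ch^{\kappa/p},\qquad0<h\le h_0 .
\]
\item If $\kappa(f)=\infty$ and $n=\lceil\beta p\rceil-1$, then $E_p(f,h)\le Ch^{n/p}$. If, in addition, $\cN$ has almost linear fillings in dimension $n$, then
\[
E_p(f,h)\le C_\alpha h^\alpha\qquad\text{for every }0<\alpha<\beta .
\]
\end{enumerate}
The constants in the upper bounds depend on $f$ only through an upper bound for $\|f\|_{W_p^\beta}$.
\end{theorem}
\begin{proof}
In the first statement, $f$ is $(\kappa-1)$-extendable, but not $\kappa$-extendable. The upper bound is case (A) of Proposition \ref{prop:upper} with $k=\kappa$. The lower bound is the first part of Proposition \ref{prop:lower}, with $\hat\delta h/3$ in place of $h$.

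In the second statement, $f$ is $n$-extendable. The first bound is trivial for $n=0$ and otherwise follows from case (A) with $k=n$. The second bound is case (B) with $k=n+1$ and $\gamma=\alpha p$.
\end{proof}

The theorem contains a gap phenomenon which can be stated without any topology. Let $1\le k<\beta p$ be an integer, and suppose that $E_p(f,h)=o(h^{(k-1)/p})$ along some sequence $h\to0$. Then $\kappa(f)\ge k$, and so $E_p(f,h)=O(h^{k/p})$.

\subsection{Kernel-based methods}
From now on, $p=2$ and $0<\beta\le m/2<\sigma$. We consider $f\in H^\beta(\cM,\cN)$ and a number $\alpha$ in one of the following two situations:
\begin{equation}\label{alpha}
\begin{aligned}
&\kappa(f)<\infty\text{ and }\alpha=\kappa(f)/2,\text{ or}\\
&\kappa(f)=\infty,\ 0<\alpha<\beta,\text{ and $\cN$ has almost linear fillings in dimension }\lceil2\beta\rceil-1 .
\end{aligned}
\end{equation}
In both, $\alpha<\beta$ and $E_2(f,h)\le Ch^\alpha$.

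Let $\Psi$ be a reproducing kernel of $H^\sigma(\cM)$, for example a restricted Mat\'ern or Wendland kernel \cite{FuW}, and let $H^\sigma(\cM)$ carry the norm induced by $\Psi$. For a finite set $X\subseteq\cM$ with sufficiently small fill distance $h_{X,\cM}$, the sampling inequality in \cite[Section 3.2]{FW} gives
\begin{align}
\|u\|_{L_2}&\le C\bigl(h_{X,\cM}^\sigma\|u\|_{H^\sigma}+h_{X,\cM}^{m/2}\|u\|_{\ell_2(X)}\bigr),\label{samp2}\\
\|u\|_{L_\infty}&\le C\bigl(h_{X,\cM}^{\sigma-m/2}\|u\|_{H^\sigma}+\|u\|_{\ell_\infty(X)}\bigr).\label{sampinf}
\end{align}
We also use the linear smoothing operators $S_h$ obtained from a partition of unity by mollifying in charts, with a kernel as in \eqref{moll}. For small $h$, they satisfy the standard bounds
\begin{equation}\label{smooth}
\begin{aligned}
\|u-S_hu\|_{L_2}+h^\sigma\|S_hu\|_{H^\sigma}&\le Ch^\mu\|u\|_{H^\mu},\qquad\mu\in\{0,\beta\},\\
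\|u-S_hu\|_{L_\infty}&\le Ch\bigl(\Lip(u)+\|u\|_{L_\infty}\bigr).
\end{aligned}
\end{equation}

As $f$ has no point values in the usual sense, we sample it at random. Let $h=N^{-1/m}$, and partition $\cM$ into $N$ measurable sets of volume at least $c_*h^m$ and diameter at most $C_*h$, with fixed constants $c_*,C_*>0$. The Voronoi cells of a quasi-uniform set are an example. Let $X=\{x_1,\dots,x_N\}$ contain one uniformly distributed point from each of these sets. We consider the problem
\begin{equation}\label{pls}
\min\Bigl\{\sum_{i=1}^N|f(x_i)-v(x_i)|^2+\lambda\|v\|_{H^\sigma}^2:\ v\in H^\sigma(\cM,\R^\ell),\ v(\cM)\subseteq U\Bigr\}.
\end{equation}
Minimizers exist, since $H^\sigma(\cM)$ embeds compactly into $C(\cM)$. This is the penalized least-squares problem of \cite{FW}, except that the existence of the projection is imposed as a constraint. Whenever the unconstrained minimizer takes values in $U$, the two methods coincide. We also adopt the choice $\lambda=h^{2\sigma-m}$ from \cite{FW}.

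\begin{theorem}\label{thm:pls}
Let $f$ and $\alpha$ be as in \eqref{alpha}, let $\lambda=h^{2\sigma-m}$, and let $0<\epsilon<1$. Then there are $c,C,N_0>0$ such that, for $N\ge N_0$, the following statements hold with probability at least $1-\epsilon$ for every minimizer $\hat v$ of \eqref{pls}.
\begin{enumerate}
\item We have $\|f-\cP\circ\hat v\|_{L_2}\le CN^{-\alpha/m}$.
\item If $\kappa(f)<\infty$, then also $\|f-\cP\circ\hat v\|_{L_2}\ge cN^{-\alpha/m}$, and the unconstrained minimizer does not map $\cM$ into $U$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cJ(v):=h^m\|f-v\|_{\ell_2(X)}^2+h^{2\sigma}\|v\|_{H^\sigma}^2$, which is $h^m$ times the functional in \eqref{pls}. For each $c_1>0$, Theorem \ref{thm:main} provides a map $g:\cM\to\cN$ with
\begin{equation}\label{g}
\Lip(g)\le c_1/h,\qquad\|f-g\|_{L_2}\le C(c_1)h^\alpha .
\end{equation}
If $c_1$ and $h$ are small, $v^*:=S_hg$ takes values in $U$ by \eqref{smooth}. Writing $v^*=S_hf+S_h(g-f)$, we also find
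\[
\|f-v^*\|_{L_2}+h^\sigma\|v^*\|_{H^\sigma}\le Ch^\alpha .
\]
For a fixed function $u$, the expectation of $h^m\|u\|_{\ell_2(X)}^2$ is at most $C\|u\|_{L_2}^2$. By Markov's inequality, with probability at least $1-\epsilon$ we have
\[
\cJ(v^*)\le Ch^{2\alpha}\qquad\text{and}\qquad\cJ(S_hf)\le Ch^{2\beta},
\]
where $C$ now depends on $\epsilon$. On this event, $\cJ(\hat v)\le\cJ(v^*)$ and \eqref{samp2} give
\[
\|\hat v-v^*\|_{L_2}^2\le C\bigl(\cJ(\hat v)+\cJ(v^*)\bigr)\le Ch^{2\alpha}.
\]
Together with \eqref{proj}, this proves the first statement.

Now let $\kappa=\kappa(f)<\infty$, so that $h^{2\sigma}\|\hat v\|_{H^\sigma}^2\le Ch^\kappa$. The second part of Proposition \ref{prop:lower}, with $c_2h$ in place of $h$, yields
\[
\|f-\cP\circ\hat v\|_{L_2}^2\ge\bigl(cc_2^\kappa-Cc_2^{2\sigma}\bigr)h^\kappa .
\]
As $\kappa<2\sigma$, the factor is positive for small $c_2$. Finally, let $v$ be the unconstrained minimizer. Comparing it with $S_hf$ instead of $v^*$ shows that $\|f-v\|_{L_2}^2+h^{2\sigma}\|v\|_{H^\sigma}^2\le Ch^{2\beta}$. If $v(\cM)\subseteq U$, this contradicts \eqref{proj} and Proposition \ref{prop:lower} for small $h$, because $\kappa<2\beta$.
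\end{proof}

The loss of order is not caused by the way the approximant is selected. To show this, we consider the best possible projected approximation from $V_X=\spn\{\Psi(\cdot,\xi):\xi\in X\}$, that is,
\[
e(f,X):=\inf\left\{\|f-\cP\circ v\|_{L_2}: v\in V_X^\ell,\ v(\cM)\subseteq U\right\}.
\]
Here, we need a local basis. We therefore let $\sigma>m/2$ be an integer and take the Sobolev kernel of \cite{HNW}, which is the reproducing kernel for the inner product $\sum_{i\le\sigma}\int_\cM\langle\nabla^iu,\nabla^iv\rangle$. Let $X$ have bounded mesh ratio and small fill distance $h=h_{X,\cM}$. By \cite{HNW} and \cite[Sections 3 and 5]{HNSW}, the Lagrange functions $\chi_\xi\in V_X$ satisfy
\begin{equation}\label{lagr}
|\chi_\xi(x)|\le Ce^{-cd_\cM(x,\xi)/h},\qquad|\chi_\xi(x)-\chi_\xi(y)|\le C\bigl(d_\cM(x,y)/h\bigr)^\vartheta
\end{equation}
for some $\vartheta\in(0,1]$, and the $L_2$-orthogonal projection $T_X$ onto $V_X$ is bounded on $L_\infty(\cM)$, uniformly in $X$.

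\begin{theorem}\label{thm:VX}
Let $\Psi$ be this kernel, and let $f$ and $\alpha$ be as in \eqref{alpha}. For all $X$ with uniformly bounded mesh ratio and sufficiently small fill distance, we have $e(f,X)\le Ch_{X,\cM}^\alpha$. If $\kappa(f)<\infty$, then also $e(f,X)\ge ch_{X,\cM}^{\alpha}$.
\end{theorem}
\begin{proof}
Let $I_X$ be the interpolation operator and take $g$ as in \eqref{g}. By \eqref{lagr} and \eqref{sampinf},
\[
|g(x)-I_Xg(x)|\le\sum_{\xi\in X}|g(x)-g(\xi)||\chi_\xi(x)|+|g(x)||1-I_X1(x)|\le Cc_1+Ch^{\sigma-m/2}.
\]
As $\|g-T_Xg\|_{L_\infty}\le C\|g-I_Xg\|_{L_\infty}$, the map $v:=T_Xg$ takes values in $U$ if $c_1$ and $h$ are small. By \eqref{samp2}, \eqref{smooth} and the norm-minimality of the interpolant,
\[
\|f-T_Xf\|_{L_2}\le\|f-I_XS_hf\|_{L_2}\le Ch^\beta .
\]
Hence, $\|f-v\|_{L_2}\le Ch^\beta+\|f-g\|_{L_2}\le Ch^\alpha$, and \eqref{proj} gives the upper bound.

Conversely, let $v=\sum_\xi v(\xi)\chi_\xi$ take values in $U$, so that its coefficients are bounded. We estimate $|\chi_\xi(x)-\chi_\xi(y)|$ by the geometric mean of the two bounds provided by \eqref{lagr} and sum over $\xi$. This gives $|v(x)-v(y)|\le C(d_\cM(x,y)/h)^{\vartheta/2}$. Thus, the first part of Proposition \ref{prop:lower} applies to $\cP\circ v$, with a small multiple of $h$ in place of $h$.
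\end{proof}

We close this section with three remarks on the scope of these results. First, the lower bounds concern continuous $\cN$-valued approximants of resolution $h$, and not the information contained in the data. If discontinuous approximants are acceptable, any measurable choice of closest points preserves the linear order in $L_p$. Second, the constraint in \eqref{pls} is not convex, and we make no claim about the cost of solving this problem. Third, for $\kappa(f)=\infty$ our method loses an arbitrarily small power of $h$. We have not decided for which targets the order $\beta$ itself is attained.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:ex}
We first compute $\kappa$ for maps defined on spheres. After that, we show that the filling condition in Theorem \ref{thm:main} is needed.

\subsection{Maps defined on spheres}
Let $\cM=S^m\subseteq\R^{m+1}$ and $1\le k<\beta p<k+1\le m$. For $i\le m-1$, the inclusion of $K^i(a,r)$ into the spherical shell $\Omega$ is null-homotopic. By compactness and cellular approximation, it is null-homotopic within $K^{i+1}(a,3^{-l}r)$ for large $l$. Taking $i=k-1$ and composing with the trace, we see that every $f\in W_p^\beta(S^m,\cN)$ is $(k-1)$-extendable. Hence, $E_p(f,h)\le Ch^{k/p}$ for all such maps and every target. Whether this can be improved depends on $\pi_k(\cN)$.

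If $\pi_k(\cN)\ne0$, take a smooth map $u:S^k\to\cN$ which is not null-homotopic. Let $x'$ denote the first $k+1$ coordinates of $x$. The map $f(x)=u(x'/|x'|)$ belongs to $W_p^\beta$, since $\beta p<k+1$. For small $r$ and almost all $a$, some $(k+1)$-cell of $K(a,r)$ crosses $\{x'=0\}$ transversally in an interior point. On the boundary of this cell, $\bar f$ is not null-homotopic, whereas every $g\circ\pi$ is. Thus, $\kappa(f)=k$, and the order $k/p$ is exact.

If $\pi_k(\cN)=0$, the trace of any $f$ extends continuously to $K^{k+1}(a,3^{-l}r)$. The argument above with $i=k$ then gives $\kappa(f)=\infty$. If $\cN$ has almost linear fillings, all orders below $\beta$ are attained.

For instance, the worst-case $L_2$-order in $H^\beta(S^4,\R P^2)$ is a staircase. It equals $1/2$, $1$ and $3/2$ for $\beta$ in $(1/2,1)$, $(1,3/2)$ and $(3/2,2)$, respectively. For the target $\mathrm{SO}(3)$, the first and the last step are the same. In the middle range, however, all orders below $\beta$ are attained, because $\pi_2(\mathrm{SO}(3))=0$.

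Finally, let $f:S^2\to\R P^2$ be smooth outside a finite set $Z$, with $|\nabla f|\le C/\dist(\cdot,Z)$. Suppose that the line $f(x)$ makes a half turn as $x$ circles one point of $Z$, as a polarization direction does at a conical point. Then $f\in H^\beta$ for all $\beta<1$. For $\beta>1/2$, a $2$-cell crossing the ray through that point shows that $\kappa(f)=1$. The ambient penalized least-squares approximant thus converges with every order below $1$, but with high probability it leaves $U$ once $N$ is large. The manifold-valued methods of Theorems \ref{thm:pls} and \ref{thm:VX} converge with order exactly $1/2$, however smooth the kernel is.

\subsection{A target without almost linear fillings}
Let $\cN$ be a compact quotient of the group Sol, which is $\R^3$ with the metric $e^{2z}dx^2+e^{-2z}dy^2+dz^2$, and let $\cN$ be embedded isometrically. We construct a map $f:S^2\to\cN$ which lies in $H^\beta$ and has $\kappa(f)=\infty$ for all $1/2<\beta<1$, but for which $E_2(f,h)=O(h^\alpha)$ fails for every $\alpha>1/2$.

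It is well known that loops in Sol may need exponentially large fillings, see \cite{Ep}. Explicitly, start at the origin and trace the boundary of the square $[0,e^L]^2$, moving in $x$ at height $z=-L$ and in $y$ at height $z=L$. This loop has length $8L+4$, and the integral of $x\,dy$ over it is $e^{2L}$. Let $u_L:S^1\to\cN$ be its projection, parametrized with constant speed and starting at $1\in S^1$. The form $dx\wedge dy$ has norm one. By lifting and Stokes' theorem, every Lipschitz disc in $\cN$ bounded by $u_L$ has area at least $e^{2L}$.

Let $\psi:\R^2\to S^1$ be a dipole. By this we mean that $\psi(x)=x/|x|$ for $|x|\le1/4$, that $\psi=1$ for $|x|\ge1$, and that $\psi$ is smooth apart from the origin and one further singularity of the same type with degree $-1$. In a chart of $S^2$, choose disjoint discs with radii $s_i=2^{-i}$ and convergent centers $x_i$, and let $L_i=i^2$. We set
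\[
f(x):=u_{L_i}\bigl(\psi((x-x_i)/s_i)\bigr)
\]
on the $i$-th disc, and let $f$ be the common base point of the loops elsewhere. As $\sum_iL_is_i^{1-\beta}<\infty$, we have $f\in H^\beta(S^2,\cN)$ for $\beta<1$. Outside a countable closed set, $f$ lifts continuously to the contractible space Sol. Almost every $1$-skeleton misses the rays through this set. Hence, $f$ is $1$-extendable and $\kappa(f)=\infty$.

Now let $h_i=e^{-L_i/2}$ with $i$ large, and let $g:S^2\to\cN$ satisfy $\Lip(g)\le1/h_i$. Suppose that $|f-g|\le\hat\delta$ on a circle around $x_i$ with radius between $s_i/8$ and $s_i/4$. Then $g$ and the projected linear homotopy between $g$ and $f$ would form a disc bounded by $u_{L_i}$ of area at most $C(h_i^{-2}+L_i)<e^{2L_i}$, which is impossible. On these circles, both maps have Lipschitz constant at most $C/h_i$. Hence, each circle contains an arc of length $ch_i$ on which $|f-g|\ge\hat\delta/2$. Integrating over the radii gives
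\[
E_2(f,h_i)^2\ge cs_ih_i=h_i^{1+o(1)},\qquad i\to\infty .
\]
Thus, without a condition on the target, the order $n/p$ in the second part of Theorem \ref{thm:main} cannot be improved in general.

\begin{thebibliography}{99}
\bibitem{BS} C. Bennett and R. Sharpley, \emph{Interpolation of Operators}, Academic Press, 1988.
\bibitem{BGM} A. Berdnikov, L. Guth and F. Manin, Degrees of maps and multiscale geometry, \emph{Forum Math. Pi} 12 (2024), arXiv:2207.12347.
\bibitem{Be91} F. Bethuel, The approximation problem for Sobolev maps between two manifolds, \emph{Acta Math.} 167 (1991), 153--206.
\bibitem{Be20} F. Bethuel, A counterexample to the weak density of smooth maps between manifolds in Sobolev spaces, \emph{Invent. Math.} 219 (2020), 507--651.
\bibitem{BPV} P. Bousquet, A. C. Ponce and J. Van Schaftingen, Generic topological screening and approximation of Sobolev maps, arXiv:2501.18149.
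\bibitem{BCL} H. Brezis, J.-M. Coron and E. H. Lieb, Harmonic maps with defects, \emph{Comm. Math. Phys.} 107 (1986), 649--705.
\bibitem{CO} G. Canevari and G. Orlandi, Topological point singularities of manifold-valued maps and approximability by smooth maps, arXiv:2605.28622.
\bibitem{De} A. Detaille, A complete answer to the strong density problem in Sobolev spaces with values into compact manifolds, arXiv:2305.12589.
\bibitem{DVS} A. Detaille and J. Van Schaftingen, Analytical obstructions to the weak approximation of Sobolev mappings into manifolds, arXiv:2412.12889.
\bibitem{Ep} D. B. A. Epstein et al., \emph{Word Processing in Groups}, Jones and Bartlett, 1992.
\bibitem{FF} H. Federer and W. H. Fleming, Normal and integral currents, \emph{Ann. of Math.} 72 (1960), 458--520.
\bibitem{FOT} Y. F\'elix, J. Oprea and D. Tanr\'e, \emph{Algebraic Models in Geometry}, Oxford University Press, 2008.
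\bibitem{FW} D. Fischer and H. Wendland, Kernel-based learning of manifold-to-manifold maps from scattered data, arXiv:2607.02789.
\bibitem{FuW} E. Fuselier and G. B. Wright, Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates, \emph{SIAM J. Numer. Anal.} 50 (2012), 1753--1776.
\bibitem{GL} E. S. Gawlik and M. Leok, Embedding-based interpolation on the special orthogonal group, \emph{SIAM J. Sci. Comput.} 40 (2018), A721--A746.
\bibitem{GHSS} P. Grohs, H. Hardering, O. Sander and M. Sprecher, Projection-based finite elements for nonlinear function spaces, \emph{SIAM J. Numer. Anal.} 57 (2019), 404--428.
\bibitem{GSY} P. Grohs, M. Sprecher and T. Yu, Scattered manifold-valued data approximation, \emph{Numer. Math.} 135 (2017), 987--1010.
\bibitem{Ha} P. Haj{\l}asz, Approximation of Sobolev mappings, \emph{Nonlinear Anal.} 22 (1994), 1579--1591.
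\bibitem{HaL} F. Hang and F. Lin, Topology of Sobolev mappings, II, \emph{Acta Math.} 191 (2003), 55--107.
\bibitem{HNSW} T. Hangelbroek, F. J. Narcowich, X. Sun and J. D. Ward, Kernel approximation on manifolds II: The $L_\infty$ norm of the $L_2$ projector, \emph{SIAM J. Math. Anal.} 43 (2011), 662--684.
\bibitem{HNW} T. Hangelbroek, F. J. Narcowich and J. D. Ward, Kernel approximation on manifolds I: Bounding the Lebesgue constant, \emph{SIAM J. Math. Anal.} 42 (2010), 1732--1760.
\bibitem{HiL} R. Hielscher and L. Lippert, Approximating the derivative of manifold-valued functions, arXiv:2102.12562.
\bibitem{VS} J. Van Schaftingen, The extension of traces for Sobolev mappings between manifolds, arXiv:2403.18738.
\bibitem{Wh} B. White, Homotopy classes in Sobolev spaces and the existence of energy minimizing maps, \emph{Acta Math.} 160 (1988), 1--17.
\end{thebibliography}

\end{document}
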